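# NP-HARDNESS OF FITTING THE CANDECOMP/PARAFAC MODEL AND OF PREDICTING DIVERGING COMPONENTS FOR REAL $I\times J\times 2$ ARRAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real arrays with two slices, the ill-posed Candecomp/Parafac (CP) problem can be replaced by the well-posed problem of fitting a generalized Schur decomposition (GSD). Whether the fit is perfect can be decided in polynomial time. We show that the least squares problem is nevertheless intractable in the worst case. For $I\times I\times 2$ arrays and $R=I$ components, it is NP-hard to approximate the optimal error within any factor polynomial in $I$, even for polynomially bounded integer entries. For unrestricted integer entries the same holds for the factor $2^{L^{1-\delta}}$, where $L$ is the input length and $\delta>0$ is fixed. For $R<I$, with $R$ part of the input, it is NP-hard to distinguish arrays for which no CP component diverges from arrays for which all $R$ components diverge in a single group. The hard instances keep their properties under small perturbations.

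**Key words.** canonical decomposition, parallel factors analysis, diverging components, generalized Schur decomposition, matrix pencils, hardness of approximation

**AMS subject classifications.** 15A22, 15A69, 65F15, 68Q17

## 1. Introduction.

The decomposition of an array into rank-1 terms goes back to Hitchcock [11]. As a tool for data analysis it is due to Carroll and Chang [3] and Harshman [8], and it is known as Candecomp/Parafac (CP). Given a real $I\times J\times K$ array $\underline Z$, one looks for real vectors that attain

$$
d_R(\underline Z)=\inf\Big\|\underline Z-\sum_{r=1}^R a_r\otimes b_r\otimes c_r\Big\|. \tag{1.1}
$$

All norms in this paper are Frobenius norms. We call a sequence of $R$-term decompositions *minimizing* if its error tends to $d_R(\underline Z)$.

De Silva and Lim [6] showed that the infimum may fail to be attained on a set of positive volume. Minimizing sequences then contain terms of unbounded norm, called *diverging components*; see Krijnen, Dijkstra, and Stegeman [14]. A user of CP therefore faces two questions. Can a nearly optimal fit be computed? And can one tell from the data whether components will diverge?

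The theory is most complete for $K=2$. Stegeman [21, 23] studied for which sizes divergence occurs, and gave criteria for the existence of a best rank-$R$ approximation. Stegeman and De Lathauwer [24] proposed to fit a generalized Schur decomposition (GSD) in place of CP. For $R\le\min(I,J)$, the arrays with a GSD form the closure of the arrays of rank at most $R$ [22, 24]. An optimal GSD always exists, and its Jordan form shows which components diverge. The GSD is computed in [24] with a version of the Jacobi algorithm of De Lathauwer, De Moor, and Vandewalle [5], which was fast in the reported experiments. This answers both questions, provided that a global optimum can be found.

The classical hardness results do not apply here. Håstad [9] proved that tensor rank is NP-hard, and Schaefer and Štefankovič [18] and Shitov [19] determined its exact complexity. Hillar and Lim [10] proved that best rank-1 approximation is NP-hard. These reductions use a growing number of slices. With two slices, the rank follows from the Kronecker form, as shown by Ja' Ja' [12]. The condition $d_R(\underline Z)=0$ can be tested in polynomial time, by computing two matrix ranks and counting the real roots of one polynomial [22].

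Other related results concern particular algorithms or particular data. Song, Woodruff, and Zhong [20] give relative error algorithms that use additional components or time exponential in $R$. Evert and De Lathauwer [7] guarantee the existence of a best approximation under a bound on the noise. Beltrán, Breiding, and Vannieuwenhoven [1] prove that a class of pencil-based CP algorithms is numerically unstable. Noferini and Poloni [16] use Schur forms and local optimization to compute a nearest matrix with eigenvalues in a given set; see also their survey [17]. We know of no published result that settles the complexity of (1.1) for two slices.

We show that, unless P = NP, both questions have a negative answer for $K=2$.

- For $R=I=J$, no polynomial-time algorithm approximates $d_R(\underline Z)$ within any polynomial factor, or even within $2^{L^{1-\delta}}$ on inputs of length $L$ (Theorem 3.2). Unless NP = RP, the polynomial bound persists for data that consist of a CP model with bounded components plus Gaussian noise (Corollary 3.3).
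- For $R<I=J$, no polynomial-time algorithm separates the two extreme patterns of divergence (Theorem 4.3). In the first, every minimizing sequence has bounded components. In the second, all $R$ components of every minimizing sequence diverge, and every limit point is a single Jordan block.

Thus least squares CP is hard in a class of arrays for which the exact problem is easy. The results are worst-case statements, and $R$ is part of the input.

Section 2 collects facts about the GSD and a perturbation lemma. Section 3 treats the optimal fit, and section 4 the prediction of diverging components. Section 5 covers other array sizes and the effect of one additional component. We end with a discussion in section 6.

## 2. The GSD problem and its optimal solutions.

We write $Y_1,Y_2$ for the slices of an $I\times J\times2$ array $\underline Y$, and $\mathbf I$ for an identity matrix. Products of matrices and arrays are taken slice by slice. Let $R\le\min(I,J)$, and let $\mathcal P_R$ be the set of arrays of the form

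$$
Y_k=Q_aR_kQ_b^T,\qquad k=1,2, \tag{2.1}
$$

where $Q_a$ and $Q_b$ have $R$ orthonormal columns and $R_1,R_2$ are upper triangular. The first lemma is known [22, 24]. We include its short proof.

**Lemma 2.1.**

(i) *$\mathcal P_R$ is the closure of the set of arrays of rank at most $R$.*

(ii) *An $R\times R\times2$ array with $Y_1$ nonsingular lies in $\mathcal P_R$ if and only if all eigenvalues of $Y_2Y_1^{-1}$ are real. In that case, any real unit eigenvector can be taken as the first column of $Q_a$. If the eigenvalues are real and distinct, the array has rank $R$.*

*Proof.* In (ii), a GSD gives $Y_2Y_1^{-1}=Q_aR_2R_1^{-1}Q_a^T$, which has real eigenvalues. Conversely, take a real Schur form $Y_2Y_1^{-1}=Q_aTQ_a^T$ with the prescribed first column. Factor $Q_a^TY_1=R_1Q_b^T$ and put $R_2=TR_1$. If $Y_2Y_1^{-1}=S\Lambda S^{-1}$ with $\Lambda$ real and diagonal, then $Y_1=S(S^{-1}Y_1)$ and $Y_2=S\Lambda(S^{-1}Y_1)$ form a decomposition with $R$ terms.

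In (i), QR and QL factorizations of the first two component matrices turn an $R$-term decomposition into (2.1). The set $\mathcal P_R$ is closed, since $Q_a,Q_b$ range over compact sets and $\|R_k\|=\|Y_k\|$. An arbitrarily small change of the diagonals of $R_1,R_2$ makes $R_1$ nonsingular and the eigenvalues of $R_2R_1^{-1}$ distinct. The rank is then $R$ by (ii). $\square$

Hence $d_R(\underline Z)$ is the distance from $\underline Z$ to $\mathcal P_R$. We call the nearest points *optimal solutions*. Every accumulation point of the sums of a minimizing sequence is an optimal solution.

If $\underline X=Q_a\underline YQ_b^T$, where $Q_a,Q_b$ have $R$ orthonormal columns, we call $\underline Y$ a *core* of $\underline X$. It need not be triangular. With $\underline C=Q_a^T\underline ZQ_b$, we have

$$
\|\underline Z-\underline X\|^2=\|\underline Z\|^2-\|\underline C\|^2+\|\underline C-\underline Y\|^2. \tag{2.2}
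$$

In particular, if $\underline X$ is an optimal solution for $\underline Z$, then $\underline Y$ is an optimal solution for $\underline C$.

The next lemma allows us to read the Jordan structure of a solution from the rank of its residual.

**Lemma 2.2.** *Let $\underline Y$ be an optimal solution for an $R\times R\times2$ array $\underline C$, with $Y_1$ nonsingular. Then every real eigenvector $a$ of $Y_2Y_1^{-1}$ satisfies $a^T(C_k-Y_k)=0$ for $k=1,2$.*

*Proof.* Choose a GSD of $\underline Y$ in which $a/\|a\|$ is the first column of $Q_a$. The first rows of $R_1$ and $R_2$ are unconstrained. By optimality, they equal the first rows of $Q_a^TC_1Q_b$ and $Q_a^TC_2Q_b$. $\square$

We need the two extreme cases of the relation between Jordan blocks and diverging components described in [24].

**Lemma 2.3.** *Let $R\ge2$, and let $\underline X\in\mathcal P_R$ have a core $\underline Y$ with $Y_1$ nonsingular. Consider a sequence of $R$-term decompositions whose sums converge to $\underline X$.*

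(i) *If $Y_2Y_1^{-1}$ has distinct eigenvalues, then all terms remain bounded.*

(ii) *If $Y_2Y_1^{-1}$ is similar to a single Jordan block, then the norms of all $R$ terms tend to infinity.*

*Proof.* (i) The first slices of the sums eventually have rank $R$. Their column and row spaces are then spanned by the $a_r$ and the $b_r$, and converge to those of $X_1$. So the sums have cores $\underline Y'$ converging to $\underline Y$. Each rank-1 term of $\underline Y'$ equals $\Pi\,\underline Y'$, where $\Pi$ is a spectral projector of $Y_2'(Y_1')^{-1}$. These projectors are bounded because the limiting eigenvalues are distinct.

(ii) Suppose that one term converges along a subsequence. Then $\underline X$ is the sum of an array of rank at most 1 and an array in $\mathcal P_{R-1}$. Since $X_1$ has rank $R$, the column spaces of the two summands are independent, and so are their row spaces. Thus $Y_2Y_1^{-1}$ is similar to a block diagonal matrix with blocks of sizes $1$ and $R-1$. This is a contradiction. $\square$

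The last lemma is a standard perturbation result of the type proved by Stewart [25].

**Lemma 2.4.** *Let $D=\operatorname{diag}(\lambda_1\mathbf I,\dots,\lambda_s\mathbf I)$ with distinct integers $\lambda_j$. Let $\Delta$ be real and partitioned in the same way, with $\delta=\|\Delta\|\le1/10$. Then there is a real matrix $W$ with $\|W\|\le2\delta$ such that*

$$
(\mathbf I+W)^{-1}(D+\Delta)(\mathbf I+W)=\operatorname{diag}_j(\lambda_j\mathbf I+\Delta_{jj}+\Theta_j),\qquad \|\Theta_j\|\le2\delta^2 .
$$

*Proof.* Let the subscripts $\mathrm d$ and $\mathrm o$ denote the block diagonal part of a matrix and the remaining part. For $W$ with $W_{\mathrm d}=0$, put $B=(\Delta+\Delta W)_{\mathrm d}$. The identity $(D+\Delta)(\mathbf I+W)=(\mathbf I+W)(D+B)$ is equivalent to

$$
DW-WD=WB-(\Delta+\Delta W)_{\mathrm o}.
$$

On matrices with zero block diagonal part, the map $W\mapsto DW-WD$ has an inverse of operator norm at most 1. If $\|W\|\le2\delta$, the right-hand side has zero block diagonal part and norm at most $\delta(1+2\delta)^2\le2\delta$. Brouwer's fixed point theorem gives a solution with $\|W\|\le 2\delta$. Take $\Theta_j=(\Delta W)_{jj}$. $\square$

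From now on, $O^*(x)$ denotes a scalar, matrix, or array of norm at most $I^Cx$, where $I\ge2$ is the size of the array under consideration. The exponent $C$ is an absolute constant, which may differ between occurrences. It never depends on the parameters $t,\gamma,\varepsilon,\eta$ used below.

## 3. The optimal fit for $I\times I\times2$ arrays and $R=I$.

Encoding discrete choices in conditions on eigenvalues is a familiar device in control theory; see Nemirovskii [15] and Blondel and Tsitsiklis [2]. There, the admissible perturbations have a prescribed structure. In (1.1) every entry may change at the same cost, so the structure has to come from the array itself.

We construct an array whose eigenvalues are much more sensitive to a few entries than to all others. Those entries act as Boolean variables. The eigenvalues can be made real at low cost exactly when the variables can satisfy a given formula.

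### 3.1. The array associated with a formula.

Let $\varphi$ be a formula in conjunctive normal form with $v\ge1$ variables and $m$ clauses of three literals each. Deciding whether $\varphi$ is satisfiable is NP-hard [13]. Put $q=v+m$ and $I=v+2q+1$.

For $j=1,\dots,q$ we define a vector $\ell_j\in\mathbb Z^v$, a vector $p_j\in\mathbb R^2$, and a matrix $G_j(x)$. For the variables $j=1,\dots,v$, let $\ell_j$ be the $j$th unit vector, and let

$$
p_j=\begin{bmatrix}1\\0\end{bmatrix},\qquad G_j(x)=\begin{bmatrix}x&1\\-1&0\end{bmatrix}. \tag{3.1}
$$

The indices $j=v+1,\dots,q$ correspond to the clauses. Here $\ell_j^Th$ is a sum of three terms, with $h_i$ for an unnegated occurrence of variable $i$ and $-h_i$ for a negated occurrence. We set

$$
p_j=\begin{bmatrix}0\\1\end{bmatrix},\qquad G_j(x)=\begin{bmatrix}0&1\\x+4&0\end{bmatrix}. \tag{3.2}
$$

In both cases $G_j(x)=G_j(0)+x\,p_j[1\ \ 0]$.

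Let $\Omega$ be a real $2\times2$ matrix with entries of magnitude at most $1/100$. The discriminant of a matrix $(g_{il})$ of order 2 is $(g_{11}-g_{22})^2+4g_{12}g_{21}$. Substitution shows that the discriminant of $G_j(x)+\Omega$ is

$$
\begin{array}{lll}
\text{negative if } |x|\le1.9, & \text{larger than 3 if } |x|=3, & \text{for } j\le v,\\[2pt]
\text{negative if } x\le-5, & \text{larger than 3 if } x\ge-3, & \text{for } j>v.
\end{array} \tag{3.3}
$$

Let $\Phi$ be the $2q\times v$ matrix whose $j$th pair of rows is $p_j\ell_j^T$. Let $w=(1,0,1,0,\dots,1,0)^T\in\mathbb R^{2q}$. For an integer $t\ge1$, and with blocks of sizes $v,2q,1$, define

$$
U=\begin{bmatrix}t\mathbf I&0&0\\ t\Phi&\mathbf I&0\\0&0&1\end{bmatrix},\qquad
V=\begin{bmatrix}\mathbf I&0&0\\0&\mathbf I&0\\0&tw^T&t\end{bmatrix}.
$$

Their inverses are

$$
U^{-1}=\begin{bmatrix}t^{-1}\mathbf I&0&0\\ -\Phi&\mathbf I&0\\0&0&1\end{bmatrix},\qquad
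V^{-1}=\begin{bmatrix}\mathbf I&0&0\\0&\mathbf I&0\\0&-w^T&t^{-1}\end{bmatrix}.
$$

Thus $U,V=O^*(t)$ and $U^{-1},V^{-1}=O^*(1)$. Put

$$
\begin{aligned}
D&=\operatorname{diag}\big(1,\dots,v,\ (v+1)\mathbf I_2,\dots,(v+q)\mathbf I_2,\ v+q+1\big),\\
G&=\operatorname{diag}\big(0,\dots,0,\ G_1(0),\dots,G_q(0),\ 0\big).
\end{aligned}
$$

The array $\underline Z(\varphi,t)$ has slices

$$
Z_1=U^{-1}V^{-1},\qquad Z_2=t^{-1}U^{-1}(D+t^{-2}G)V^{-1}. \tag{3.4}
$$

It has norm $O^*(1)$, and $t^5\underline Z$ has integer entries. It can be computed in time polynomial in $I$ and $\log t$. For large $t$, the eigenvalues of $Z_2Z_1^{-1}$ are distinct and include $v$ nonreal pairs. This is the situation of Case 2 in [24, Table 7.1].

**Proposition 3.1.** *There is an absolute positive integer $c_0$ such that the following holds for $t\ge I^{c_0}$ and $\underline Z=\underline Z(\varphi,t)$.*

(i) *If $\varphi$ is satisfiable, then $\|\underline Z-\underline X\|\le I\,t^{-5}$ for an array $\underline X$ that is a sum of $I$ rank-1 terms, each of norm at most $I^{c_0}$.*

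(ii) *If $\varphi$ is not satisfiable, then $d_I(\underline Z)\ge I^{-c_0}t^{-4}$.*

*Proof.* We first describe the eigenvalues of an arbitrary real array $\underline X=\underline Z+\underline E$ with

$$
\|\underline E\|\le\gamma\,t^{-4}. \tag{3.5}
$$

Here $\gamma=I^{-c_1}$ and $t\ge I^{c_1+1}$, for an absolute integer $c_1$ to be chosen below.

Put $F_k=UE_kV$, so that $F_k=O^*(\gamma t^{-2})$. For large $c_1$, the matrix $UX_1V=\mathbf I+F_1$ is nonsingular. The matrix $M=t\,UX_2X_1^{-1}U^{-1}$ satisfies

$$
M=(D+t^{-2}G+tF_2)(\mathbf I+F_1)^{-1}=D+t^{-2}G+tF_2+O^*(\gamma t^{-2}). \tag{3.6}
$$

Partition $E_2$ into blocks $E^{il}$ according to the sizes $v,2q,1$. The middle diagonal block of $F_2$ is

$$
t^2\,\Phi E^{13}w^T+t\,\Phi E^{12}+t\,E^{23}w^T+E^{22}.
$$

The last three terms are $O^*(\gamma t^{-3})$. Define

$$
h=t^5E^{13}\in\mathbb R^v .
$$

Then the $j$th $2\times2$ diagonal block of $tF_2$ equals

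$$
t^{-2}(\ell_j^Th)\,p_j[1\ \ 0]+O^*(\gamma t^{-2}). \tag{3.7}
$$

Now apply Lemma 2.4 to $\Delta=M-D$. By (3.6) and $t^{-1}\le\gamma$, we have $\Delta=O^*(\gamma t^{-1})$. The corrections $\Theta_j$ are therefore $O^*(\gamma^2t^{-2})$. It follows that $M$ is similar over $\mathbb R$ to a block diagonal matrix. This matrix has $v+1$ scalar blocks, and the $2\times2$ blocks

$$
(v+j)\mathbf I_2+t^{-2}\big(G_j(\ell_j^Th)+\Omega_j\big),\qquad \Omega_j=O^*(\gamma),\qquad j=1,\dots,q. \tag{3.8}
$$

Fix $c_1$ so large that $\|F_1\|$, $\|\Delta\|$, and all $\|\Omega_j\|$ are at most $1/100$ for every $\underline E$ satisfying (3.5). Then (3.3) applies to each block in (3.8).

To prove (ii), suppose that some $\underline X\in\mathcal P_I$ satisfies (3.5). By Lemma 2.1, all blocks in (3.8) have real eigenvalues. The first line of (3.3) gives $|h_i|>1.9$ for all $i$. Declare variable $i$ true if $h_i>0$. A false clause would have $\ell_j^Th<-5.7$, which the second line of (3.3) excludes. Hence $\varphi$ is satisfiable. For an unsatisfiable formula we conclude that $d_I(\underline Z)\ge\gamma t^{-4}$.

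To prove (i), take a satisfying assignment. Set $h_i=3$ for the true variables and $h_i=-3$ for the false ones. Let $E^{13}=t^{-5}h$, and let all other entries of $\underline E$ be zero. Then

$$
\|\underline E\|=3\sqrt v\,t^{-5}<I\,t^{-5}\le\gamma t^{-4}.
$$

Every clause has $-3\le\ell_j^Th\le9$. By (3.3), each matrix $G_j(\ell_j^Th)+\Omega_j$ has two real eigenvalues more than $\sqrt3$ apart. Its entries are bounded by an absolute constant, so it has an eigenvector matrix of bounded condition number.

Together with Lemma 2.4, this gives a real diagonalization $M=S\Lambda S^{-1}$ with $S,S^{-1},\Lambda=O^*(1)$. Put $A=U^{-1}S$ and $B^T=S^{-1}(\mathbf I+F_1)V^{-1}$. Then $X_1=AB^T$ and $X_2=A(t^{-1}\Lambda)B^T$. This is a decomposition into $I$ terms of norm $O^*(1)$. A sufficiently large $c_0\ge c_1+1$ gives both statements. $\square$

### 3.2. Hardness of approximation.

To approximate $d_I(\underline Z)$ within a factor $\Gamma$ means to compute a number between $d_I(\underline Z)$ and $\Gamma\,d_I(\underline Z)$. An algorithm that returns a nearly optimal CP or GSD solution provides such an estimate through its error.

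**Theorem 3.2.** *The following problems for real CP with $I$ components on $I\times I\times2$ arrays are NP-hard.*

(i) *For any fixed $c>0$, to approximate $d_I(\underline Z)$ within the factor $I^c$. This holds for integer arrays with entries bounded by a polynomial in $I$ that depends on $c$.*

(ii) *For any fixed $0<\delta<1$, to approximate $d_I(\underline Z)$ within the factor $2^{L^{1-\delta}}$, for integer arrays of binary length $L$.*

(iii) *For any fixed $4/5<\theta<1$, given a rational array with $\|\underline Z\|\le1$ and a rational $0<\varepsilon<1$, to distinguish $d_I(\underline Z)\le\varepsilon$ from $d_I(\underline Z)>\varepsilon^\theta$.*

*Proof.* The two bounds in Proposition 3.1 have ratio $t\,I^{-c_0-1}$. An approximation within a smaller factor decides whether $\varphi$ is satisfiable. Scaling the array does not change this ratio.

For (i), take $t=I^b$ with an integer $b>c+c_0+1$, and use the integer array $t^5\underline Z$.

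For (ii), take $t=2^{I^b}$ with an integer $b$ such that $(b+2)(1-\delta)<b$. The array $t^5\underline Z$ has length $L=O(I^{b+2})$. So the ratio exceeds $2^{L^{1-\delta}}$ for all large $I$, which suffices.

For (iii), divide $\underline Z$ by a fixed power $I^C$ that bounds its norm, and put $\varepsilon=I^{1-C}t^{-5}$. Since $5\theta>4$, we have $I^{-C-c_0}t^{-4}>\varepsilon^\theta$ when $t$ is a sufficiently large fixed power of $I$. $\square$

The function $d_I$ is 1-Lipschitz. A perturbation of (3.4) of norm $t^{-5}$ therefore changes the two bounds by at most a factor 2, once $t\ge2I^{c_0}$. So the gap does not depend on the zeros in (3.4), or on any other exact relation between its entries.

### 3.3. CP data with Gaussian noise.

Suppose that $\underline Z=\underline X+\sigma\underline N$, where $\underline X$ has rank at most $I$ and $\underline N$ has independent standard normal entries. An optimal solution lies within $2\sigma\|\underline N\|$ of $\underline X$, which is of order $I\sigma$. We show that no efficient algorithm returning $I$ components can guarantee a comparable bound. The algorithm may read as many bits of the data as its running time allows.

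**Corollary 3.3.** *For every positive integer $c$ there is an integer $a$ such that, unless NP = RP, no randomized algorithm with running time polynomial in $I$ performs the following task. The input is $\underline X+\sigma\underline N$, where $\sigma=I^{-a}$ and $\underline X$ is an arbitrary real $I\times I\times2$ array that is a sum of $I$ rank-1 terms of norm at most 1. The output is a rational $I$-term decomposition whose sum is within $I^c\sigma$ of $\underline X$ with probability at least $2/3$.*

*Proof.* Put $b=c+c_0+2$, $t=I^{2b}$, and $a=c_0+9b$. Let $\underline Z=I^{-c_0}\underline Z(\varphi,t)$. Run the algorithm on $\underline Z+\sigma\underline N$, and accept if its output is within $(I^c+1)\sigma$ of $\underline Z$.

If $\varphi$ is not satisfiable, then $d_I(\underline Z)\ge I^{c+2}\sigma$, and we never accept.

If $\varphi$ is satisfiable, Proposition 3.1 gives an admissible $\underline X$ with $\|\underline Z-\underline X\|\le I^{1-b}\sigma$. The distributions of $\underline Z+\sigma\underline N$ and $\underline X+\sigma\underline N$ have total variation distance at most $\|\underline Z-\underline X\|/\sigma<1/20$. The polynomially many bits that the algorithm can read may be sampled in polynomial time, with a further error of at most $1/20$ in total variation. Hence we accept with probability greater than $1/2$. This places satisfiability in RP. $\square$

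*Remark 3.4.* The construction also gives a statement without complexity assumptions. Take a formula with no clauses, so that $I=3v+1$. On the compact set of arrays in $\mathcal P_I$ satisfying (3.5), the sign pattern of $h$ is locally constant. Each of the $2^v$ patterns occurs with strict inequality in (3.5). Minimizing within each pattern shows that the distance to $\underline Z$ has at least $2^{(I-1)/3}$ local minimizers on $\mathcal P_I$, in different components of this sublevel set.

## 4. Predicting diverging components for $I\times I\times2$ arrays and $R<I$.

We now build an array from a graph. It has two diagonal blocks, which compete for the $R$ components. The first block gives the better fit if the graph has a clique of size $R$, and its solution has distinct eigenvalues. Otherwise all components go to the second block, whose solution is one Jordan block. We start with the second block.

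### 4.1. Arrays whose optimal solution is one Jordan block.

Let $N$ be the $R\times R$ matrix with ones on the superdiagonal and zeros elsewhere. Put

$$
T=N-\tfrac12N^T. \tag{4.1}
$$

**Lemma 4.1.** *There is an absolute constant $c_2$ with the following property. Let $R\ge2$ and $0<\delta\le\varepsilon\le R^{-c_2}$. Let $\underline C$ be a real $R\times R\times2$ array with*

$$
\|C_1-\mathbf I\|\le\varepsilon,\qquad \|\delta^{-1}C_2-T\|\le\varepsilon .
$$

*Then every optimal solution $\underline Y\in\mathcal P_R$ for $\underline C$ has $Y_1$ nonsingular and $Y_2Y_1^{-1}$ similar to a single Jordan block.*

*Proof.* In this proof $O^*$ refers to the size $R$. By Lemma 2.1, the array with slices $C_1$ and $\delta NC_1$ lies in $\mathcal P_R$. Comparison with this array gives

$$
\|\underline C-\underline Y\|\le\delta\big(\tfrac12\|N\|+2\varepsilon\big).
$$

Hence $Y_1=\mathbf I+O^*(\varepsilon)$ is nonsingular, and $\delta^{-1}Y_2=O^*(1)$. The matrix $M=\delta^{-1}Y_2Y_1^{-1}$ satisfies $M=\delta^{-1}Y_2+O^*(\varepsilon)$. Therefore

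$$
\|M-T\|^2\le\tfrac14\|N\|^2+O^*(\varepsilon). \tag{4.2}
$$

Write $M=N+\Delta$. The eigenvalues of $M$ are real, so

$$
0\le\operatorname{tr}M^2=2\operatorname{tr}(N\Delta)+\operatorname{tr}\Delta^2\le2\operatorname{tr}(N\Delta)+\|\Delta\|^2 .
$$

It follows that

$$
\|M-T\|^2=\|\Delta\|^2+\operatorname{tr}(N\Delta)+\tfrac14\|N\|^2\ge\tfrac12\|\Delta\|^2+\tfrac14\|N\|^2 .
$$

With (4.2), this yields $\Delta=O^*(\varepsilon^{1/2})$. Thus

$$
\delta^{-1}(C_2-Y_2)=-\tfrac12N^T+O^*(\varepsilon^{1/2}).
$$

The matrix $\tfrac12N^T$ has $R-1$ singular values equal to $\tfrac12$. For large $c_2$, the residual $C_2-Y_2$ therefore has rank at least $R-1$. By Lemma 2.2, all real eigenvectors of $M$ lie on one line. Since its eigenvalues are real, $M$ is similar to a single Jordan block. $\square$

### 4.2. The array associated with a graph.

Consider a simple graph with vertices $1,\dots,n$ and an integer $R$ with $2\le R\le n$. Deciding whether the graph has a clique of size $R$ is NP-hard [13]. Put $I=n+R$ and $S_0=\{n+1,\dots,I\}$.

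Define unit vectors

$$
c_i=\big(\cos(i/n),\ \sin(i/n)\big)^T\quad(i\le n),\qquad c_i=(1,0)^T\quad(i\in S_0),
$$

and let $\rho_{ij}=c_i^Tc_j$. We have $\rho_{ij}>1/2$ for all $i,j$, and

$$
1-\rho_{ij}\ge\frac1{3n^2}\qquad\text{if } c_i\ne c_j. \tag{4.3}
$$

For an edge $\{i,j\}$, put

$$
s_{ij}=\left(\frac{1+\rho_{ij}}{8\rho_{ij}(1-\rho_{ij})}\right)^{1/2},\qquad u_{ij}=\frac{1-\rho_{ij}}{4\rho_{ij}}.
$$

For all other pairs, put $s_{ij}=u_{ij}=0$. On an edge these numbers satisfy

$$
\frac{2s_{ij}^2(1-\rho_{ij})^2}{1+\rho_{ij}}=u_{ij},\qquad 4s_{ij}^2(1-\rho_{ij})=1+2u_{ij}. \tag{4.4}
$$

Next, let

$$
\mu=\frac{R-1}2-\frac1{2R},\qquad \omega_i=-\frac12\sum_ju_{ij}\quad(i\le n),\qquad \omega_i=\frac\mu2\quad(i\in S_0).
$$

With $e_i$ denoting the unit vectors of $\mathbb R^I$, define

$$
\underline D=\sum_ie_i\otimes e_i\otimes c_i,\qquad
\underline H=\sum_i\omega_i\,e_i\otimes e_i\otimes c_i,
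$$

$$
\underline B=\sum_{i,j}s_{ij}\,e_i\otimes e_j\otimes(c_i-c_j).
$$

Let $\underline T$ be zero except that its second slice contains the matrix (4.1) in the rows and columns $S_0$. All four arrays are $O^*(1)$. We study an arbitrary real array $\underline Z$ with

$$
\big\|\underline Z-\big(\underline D+\eta\underline B+\eta^2\underline H+\eta^2\underline T\big)\big\|\le\eta^3. \tag{4.5}
$$

Here $\eta=I^{-b}$, where $b$ is a sufficiently large absolute integer.

For a set $S\subset\{1,\dots,I\}$ of size $R$, let $e(S)$ be the number of edges inside $S$, and define

$$
\nu(S)=e(S)+\mu\,|S\cap S_0| .
$$

Then $\nu(S_0)=\binom R2-\frac12$. If $S$ consists of $R$ vertices of the graph, then $\nu(S)-\nu(S_0)$ equals $\frac12$ for a clique, and is at most $-\frac12$ otherwise. If $S$ contains $j$ vertices with $1\le j\le R-1$, then

$$
\nu(S)-\nu(S_0)\le\binom j2-j\mu=j\Big(\frac{j-R}2+\frac1{2R}\Big)\le-\frac14 .
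$$

Let $\nu^*=\max_S\nu(S)$, so that $\nu^*\ge\frac12$. We have shown that

$$
\nu(S)>\nu^*-\tfrac14\quad\Longrightarrow\quad
\begin{cases}S\text{ is a clique}&\text{if the graph has a clique of size }R,\\ S=S_0&\text{otherwise.}\end{cases} \tag{4.6}
$$

### 4.3. The fit of a pair of subspaces.

For orthogonal projectors $P,Q$ of rank $R$, put

$$
f(P,Q)=\|P\underline ZQ\|^2 .
$$

This equals $\|\underline C\|^2$ in (2.2) when $P=Q_aQ_a^T$ and $Q=Q_bQ_b^T$.

We use coordinates near the coordinate subspace of a set $S$ of size $R$. Let $S'$ be its complement, and let $\alpha,\beta$ be matrices with rows indexed by $S$ and columns indexed by $S'$. Listing the indices in $S$ first, set

$$
Q_a=\begin{bmatrix}\mathbf I\\ \alpha^T\end{bmatrix}(\mathbf I+\alpha\alpha^T)^{-1/2},\qquad
Q_b=\begin{bmatrix}\mathbf I\\ \beta^T\end{bmatrix}(\mathbf I+\beta\beta^T)^{-1/2}. \tag{4.7}
$$

We also allow an orthogonal change of basis within the coordinates $S_0$, applied to both rows and columns. This leaves $\underline D,\underline B,\underline H$ unchanged. The array $\underline T$ keeps its norm and remains supported on the $S_0\times S_0$ block of the second slice.

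**Lemma 4.2.**

(i) *If $f(P,Q)\ge R$, then, after such a change of basis, $P$ and $Q$ are given by (4.7) for some $S$ and some $\alpha,\beta=O^*(\eta)$. No change of basis is needed if $S=S_0$ or $S\cap S_0=\emptyset$.*

(ii) *If $P$ and $Q$ are given by (4.7) with $\alpha,\beta=O^*(\eta)$, then $\underline C=\underline D_{SS}+O^*(\eta)$ and*

$$
f(P,Q)=R+\eta^2\nu(S)-\sum_{i\in S,\ j\in S'}\psi_{ij}+O^*(\eta^3), \tag{4.8}
$$

*where*

$$
\psi_{ij}=\frac{1+\rho_{ij}}2\left(\beta_{ij}-\alpha_{ij}-\frac{2\eta s_{ij}(1-\rho_{ij})}{1+\rho_{ij}}\right)^2+\frac{1-\rho_{ij}}2(\alpha_{ij}+\beta_{ij})^2 .
$$

*Proof.* (i) Let $f_0(P,Q)=\|P\underline DQ\|^2=\sum_{i,j}\rho_{ij}P_{ij}Q_{ij}$. Since $\|P\|^2=\|Q\|^2=R$, we have

$$
R-f_0(P,Q)=\frac12\sum_{i,j}\Big(\rho_{ij}(P_{ij}-Q_{ij})^2+(1-\rho_{ij})(P_{ij}^2+Q_{ij}^2)\Big). \tag{4.9}
$$

Let $P_{\mathrm d}$ be the block diagonal part of $P$ for the partition $\{1\},\dots,\{n\},S_0$. Choose an orthonormal eigenbasis of $P_{\mathrm d}$ that respects this partition. Let $P_0$ be the projector onto $R$ of these vectors with the largest eigenvalues. It is a nearest orthogonal projector of rank $R$ to $P_{\mathrm d}$. Hence $\|P-P_0\|\le2\|P-P_{\mathrm d}\|$.

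Put $\tau=\|P-P_0\|+\|Q-P_0\|$. From (4.3), (4.9), and $\rho_{ij}>1/2$, we obtain

$$
\tau^2=O^*\big(R-f_0(P,Q)\big).
$$

The array $P_0\underline DP_0$ is block diagonal, while $\underline B$ vanishes on the diagonal blocks. So the two arrays are orthogonal, and

$$
f(P,Q)-f_0(P,Q)=2\eta\langle P\underline DQ,\underline B\rangle+O^*(\eta^2)=O^*(\eta\tau+\eta^2).
$$

If $f(P,Q)\ge R$, the last two relations give $\tau^2=O^*(\eta\tau+\eta^2)$. Therefore $\tau=O^*(\eta)$.

In the chosen basis, $P_0$ is the coordinate projector of a set $S$. The ranges of $P$ and $Q$ are graphs over its range, which gives (4.7) with $\alpha,\beta=O^*(\eta)$. If $S=S_0$ or $S\cap S_0=\emptyset$, then $P_0$ is already a coordinate projector in the original basis.

(ii) Expanding $\underline C=Q_a^T\underline ZQ_b$ gives

$$
\underline C=\underline D_{SS}+\eta\underline B_{SS}+\underline W+O^*(\eta^3),
$$

where $\underline W=O^*(\eta^2)$ is given by

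$$
\begin{aligned}
\underline W={}&\eta^2(\underline H+\underline T)_{SS}+\eta\,\alpha\underline B_{S'S}+\eta\,\underline B_{SS'}\beta^T+\alpha\underline D_{S'S'}\beta^T\\
&-\tfrac12\alpha\alpha^T\underline D_{SS}-\tfrac12\underline D_{SS}\beta\beta^T .
\end{aligned}
$$

Both $\underline B_{SS}$ and $\underline T_{SS}$ are orthogonal to $\underline D_{SS}$. Hence

$$
f(P,Q)=R+\eta^2\|\underline B_{SS}\|^2+2\eta^2\sum_{i\in S}\omega_i+\sum_{i\in S,\ j\in S'}\chi_{ij}+O^*(\eta^3),
$$

with

$$
\chi_{ij}=2\eta s_{ij}(1-\rho_{ij})(\beta_{ij}-\alpha_{ij})+2\rho_{ij}\alpha_{ij}\beta_{ij}-\alpha_{ij}^2-\beta_{ij}^2 .
$$

Completing the square and using (4.4), we find $\chi_{ij}=\eta^2u_{ij}-\psi_{ij}$.

It remains to collect the coefficient of $\eta^2$. An edge inside $S$ contributes $1+2u_{ij}$ through $\|\underline B_{SS}\|^2$, by (4.4), and $-2u_{ij}$ through the $\omega_i$. An edge with one end in $S$ contributes $u_{ij}$ through $\chi_{ij}$ and $-u_{ij}$ through the $\omega_i$. Each index in $S\cap S_0$ contributes $\mu$. The total is $\nu(S)$, which proves (4.8). $\square$

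### 4.4. No diverging components, or only diverging components.

**Theorem 4.3.** *From a graph with $n$ vertices and an integer $2\le R\le n$, one can compute in polynomial time an integer $I\times I\times2$ array $\underline{\hat Z}$, with $I=n+R$ and entries bounded by a polynomial in $I$, that has the following property. Let $\underline Z$ be any real array with $\|\underline Z-\underline{\hat Z}\|\le1$.*

(i) *If the graph has a clique of size $R$, then every optimal solution has a core $\underline Y$ for which $Y_2Y_1^{-1}$ has $R$ distinct real eigenvalues. A best rank-$R$ approximation of $\underline Z$ exists, and every minimizing sequence has bounded components.*

(ii) *Otherwise, every optimal solution has a core $\underline Y$ for which $Y_2Y_1^{-1}$ is similar to one $R\times R$ Jordan block. No best rank-$R$ approximation exists, and in every minimizing sequence the norms of all $R$ components tend to infinity.*

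*In particular, it is NP-hard to decide, given $R$ and an integer array with two slices, whether the array has a best real rank-$R$ approximation.*

*Proof.* Multiply $\underline D+\eta\underline B+\eta^2\underline H+\eta^2\underline T$ by $2I\eta^{-3}$, and replace each entry by an integer at distance at most 1. This can be done in polynomial time and defines $\underline{\hat Z}$. Since $\sqrt2\,I+1\le2I$, every array within distance 1 of $\underline{\hat Z}$ satisfies (4.5) after division by $2I\eta^{-3}$. So it suffices to consider arrays $\underline Z$ satisfying (4.5).

We will use the following observation twice. Let $S\cap S_0=\emptyset$, and let $\underline Y=\underline D_{SS}+O^*(\eta)$ be real. Then $Y_1$ is nonsingular and

$$
Y_2Y_1^{-1}=\operatorname{diag}\big(\tan(i/n):i\in S\big)+O^*(\eta). \tag{4.10}
$$

The numbers $\tan(i/n)$ are at least $1/n$ apart. For large $b$, the Gershgorin discs of this real matrix are disjoint. Its eigenvalues are then real and distinct.

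First we bound the optimal error from above. Take $S$ with $\nu(S)=\nu^*$, and choose

$$
\beta_{ij}=-\alpha_{ij}=\frac{\eta s_{ij}(1-\rho_{ij})}{1+\rho_{ij}} .
$$

Then all $\psi_{ij}$ vanish. If $S$ is a clique, the array $\underline C$ lies in $\mathcal P_R$ by (4.10). If $S=S_0$, then $\alpha=\beta=0$, and $\underline C$ is within $O^*(\eta^2)$ of the array with slices $\mathbf I$ and $0$, which lies in $\mathcal P_R$. In both cases (2.2) and (4.8) give

$$
d_R(\underline Z)^2\le\|\underline Z\|^2-R-\eta^2\nu^*+O^*(\eta^3). \tag{4.11}
$$

Now let $\underline X$ be any optimal solution. Let $P,Q$ be the projectors onto the column spaces of $Q_a,Q_b$ in a GSD of $\underline X$. By (2.2) and (4.11),

$$
f(P,Q)\ge R+\eta^2\nu^*-O^*(\eta^3)\ge R .
$$

Lemma 4.2(i) provides $S,\alpha,\beta$. Let $\underline Y$ be the core of $\underline X$ in the bases (4.7). Combining (2.2), (4.8), and (4.11), we get

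$$
\eta^2\big(\nu^*-\nu(S)\big)+\sum_{i\in S,\ j\in S'}\psi_{ij}+\|\underline C-\underline Y\|^2=O^*(\eta^3). \tag{4.12}
$$

All three terms on the left are nonnegative. For large $b$, it follows that $\nu(S)>\nu^*-\frac14$, so (4.6) applies.

Suppose that the graph has a clique of size $R$. Then $S\cap S_0=\emptyset$. By (4.12) and Lemma 4.2(ii), we have $\underline Y=\underline D_{SS}+O^*(\eta)$. Hence $Y_2Y_1^{-1}$ has distinct real eigenvalues by (4.10), and $\underline X$ has rank $R$.

Suppose that there is no such clique. Then $S=S_0$. For $i\in S$ and $j\in S'$ we have $s_{ij}=0$, and (4.3) gives

$$
\psi_{ij}\ge\frac{\alpha_{ij}^2+\beta_{ij}^2}{3n^2}.
$$

Thus (4.12) improves the bound on $\alpha$ and $\beta$ to $O^*(\eta^{3/2})$. By (4.5), the blocks $\underline Z_{SS'}$ and $\underline Z_{S'S}$ have norm at most $\eta^3$. Substitution in (4.7) gives $\underline C=\underline Z_{SS}+O^*(\eta^3)$, and therefore

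$$
C_1=\mathbf I+O^*(\eta^2),\qquad \eta^{-2}C_2=T+O^*(\eta).
$$

The core $\underline Y$ is an optimal solution for $\underline C$. For large $b$, Lemma 4.1 applies with $\delta=\eta^2$ and $\varepsilon=\eta^{1/2}$. Hence $Y_2Y_1^{-1}$ is similar to a single Jordan block.

Every subsequence of a minimizing sequence has a further subsequence whose sums converge to an optimal solution. The statements about components now follow from Lemma 2.3. In case (ii), a best rank-$R$ approximation would give a constant minimizing sequence, so none exists. $\square$

*Remark 4.4.* The number of components in this reduction equals the size of the clique. An algorithm that predicts divergence in time $g(R)\,L^{O(1)}$, for any function $g$ and input length $L$, would give an algorithm of the same kind for the clique problem.

## 5. Other array sizes and additional components.

Suppose that zero rows, columns, or slices are appended to $\underline Z$. Setting the corresponding entries of an approximation to zero does not increase its rank. It decreases the error unless those entries were zero already. Hence $d_R(\underline Z)$ is unchanged, and the nearest points in the closure of the rank-$R$ set are the old ones with zeros appended.

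The gap in Proposition 3.1 therefore also occurs for the shapes $I=J>R$, $I>J=R$, and $I>J>R$ of [24, Table 7.1]. The decision problem in Theorem 4.3 is also NP-hard for $I>J>R$. Both hardness results extend to every fixed number $K\ge2$ of slices. Since Theorem 3.2(i) allows any polynomial factor, it remains true if the Frobenius norm is replaced by an entrywise $\ell_p$ norm, $1\le p\le\infty$.

It is essential in Theorem 3.2 that the approximation has at most $R$ real components. This follows from known results. Let $P$ and $Q$ project onto $R$ dominant left singular vectors of $[Z_1\mid Z_2]$ and $[Z_1^T\mid Z_2^T]$, as in the multilinear singular value decomposition of De Lathauwer, De Moor, and Vandewalle [4]. By the Eckart–Young theorem, each of the two truncation errors is at most $d_R(\underline Z)$. Hence

$$
\|\underline Z-P\underline ZQ\|\le\sqrt2\,d_R(\underline Z). \tag{5.1}
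$$

The array $P\underline ZQ$ has an $R\times R\times2$ core. Such arrays have typical real ranks $R$ and $R+1$; see Ten Berge and Kiers [26]. So $P\underline ZQ$ is a limit of real arrays of rank at most $R+1$. It is also a limit of complex arrays of rank at most $R$. One additional real component thus reduces the attainable factor from the bound in Theorem 3.2(ii) to $\sqrt2$. The components of this approximation need not be bounded.

## 6. Discussion.

The GSD removes the nonexistence of optimal solutions from the two-slice CP problem. We have shown that the resulting well-posed problem still contains a combinatorial search. For $R=I=J$, its optimal value is NP-hard to approximate within any polynomial factor. For $R<I=J$, it is NP-hard to decide whether the CP+Jordan form of [24] consists only of a CP part or only of one Jordan block.

The two results have different causes. In section 3, the subspaces are fixed, and the difficulty lies in making all eigenvalues real at small cost. The large factors there come from ill-conditioning, measured by $t$. In section 4, the array is close to one with orthogonal components of equal weight, and the difficulty lies in choosing the subspaces.

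Both results hold on open sets of arrays. They do not concern arrays with independent, identically distributed entries, and they are consistent with the good performance of the Jacobi algorithm reported in [24]. They show that, unless P = NP, a polynomial-time global guarantee for that algorithm, or for any other, needs assumptions on the data.

We do not know whether the exponent $4/5$ in Theorem 3.2(iii) can be replaced by every positive number. In the other direction, it remains open whether some polynomial-time algorithm always finds an array in $\mathcal P_I$ with error at most $I^C d_I(\underline Z)^\theta$ when $\|\underline Z\|\le1$, for absolute constants $C$ and $\theta>0$.
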